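\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\Sg{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{Optimal Impulse Control of a Simple Reparable System: Short Proofs of Existence and of Corrected Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs for the impulse maintenance problem of Hu, Lai, Xu and Zheng, a bilinear control problem in $\mathbb{R}\times L^1[0,l]$. The state is obtained from a product of contractions, and each component of the control enters a single factor, affinely. Hence the cost is continuous, and it is quadratic in each component. Continuity gives an optimal control on every nonempty closed equicontinuous admissible set, and more generally on every nonempty $L^1$-compact one. Expanding the quadratic gives the first-order conditions on every convex admissible set. For positive control weights, these reduce to a projection formula when all continuous, or all measurable, controls with values in $[0,1]$ are admissible. Two examples show that the original optimality theorem needs a restriction on the admissible set and a change in the adjoint system.
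\end{abstract}

\end{frontmatter}

\section{Introduction}

A reparable device alternates between periods of work and periods of repair. When repair times have a general distribution, its evolution is described by a transport equation coupled to an integro-differential equation. We consider the model of Chung \cite{Chung} with one failure mode:
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda_1p_0(t)+\int_0^l\mu_1(x)p_1(x,t)\,dx,\label{eq1}\\
&\frac{\partial p_1}{\partial t}+\frac{\partial p_1}{\partial x}=-\mu_1(x)p_1,
\qquad p_1(0,t)=\lambda_1p_0(t).\label{eq2}
\end{align}
The device works at time $t$ with probability $p_0(t)$. It is down with probability $\hat p_1(t)=\int_0^lp_1(x,t)\,dx$, where $x\in[0,l]$ is the time already spent in repair and $l<\infty$. The failure rate $\lambda_1\ge0$ is constant, and the repair rate $\mu_1\ge0$ satisfies
\begin{equation}\label{mu}
\int_0^{l'}\mu_1\,dx<\infty\quad(l'<l),\qquad \int_0^l\mu_1\,dx=\infty.
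\end{equation}

Xu, Yu and Zhu \cite{XYZ} established well-posedness for $l=\infty$ by semigroup methods, and Hu \cite{Hu} treated finite $l$. Hu, Lai, Xu and Zheng \cite{HLXZ} then introduced maintenance impulses at prescribed times. Their main results are the existence of an optimal control \cite[Theorem 3.2]{HLXZ} and a projection formula for it \cite[Theorem 4.1]{HLXZ}. For existence, they pass to the limit in the weak formulation along a weakly convergent subsequence of states; in $L^1$, extracting that subsequence requires more than the norm bound they invoke. For the formula, they introduce $N$ linearized systems and $N$ adjoint systems, $N$ being the number of impulses, and integrate by parts through the Dirac terms. Later work on such models includes \cite{HL,AH}. We know of no other proof of these two results.

This paper derives both from one identity, \eqref{key} below, which gives the exact effect of changing one impulse. No compactness of states and no linearized system is needed. Our statements compare with the original ones as follows.
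\begin{enumerate}
\item Theorem \ref{exist} contains the existence theorem of \cite{HLXZ}. We read the admissible set there as a closed equicontinuous family, which is how its proof uses it. Compactness in $L^1$ is in fact enough.
\item The optimality theorem of \cite{HLXZ} is not correct as printed, and Theorem \ref{opt} is a corrected form. The adjoint state must jump at the later impulses, and an equicontinuity constraint can invalidate the projection formula. On convex admissible sets, the setting of the variational inequality used in \cite{HLXZ}, we prove that inequality and, for positive weights, determine exactly when the formula holds.
\end{enumerate}

The tools are standard. The description of the state by its jumps and the use of Ascoli's theorem come from \cite{HLXZ}, and the variational inequality method from Lions \cite{Lions}. Computing a cost increment exactly by duality is a classical device for systems that are linear in the state; see \cite{PS} for an account and \cite{CPSA} for a version in Banach spaces without impulses. We use no result of \cite{HLXZ}.

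Section 2 sets up the controlled system and derives the identity. Section 3 proves existence. Section 4 proves the optimality conditions and shows by examples that the corrections are necessary.

\section{Impulse Control Design}

Let $X=\mathbb{R}\times L^1[0,l]$, with norm $\|P\|=|p_0|+\int_0^l|p_1|\,dx$. It is paired with $X^*=\mathbb{R}\times L^\infty[0,l]$ by $(P,Q)=p_0q_0+\int_0^lp_1q_1\,dx$. Write $m(P)=p_0+\int_0^lp_1\,dx$ for the total mass, and put $E=[0,1]^\top\in X^*$, so that $\hat p_1(t)=(P(t),E)$. The operator of \eqref{eq1}--\eqref{eq2} is
\begin{align*}
\A P&=\Big[-\lambda_1p_0+\int_0^l\mu_1p_1\,dx,\ -p_1'-\mu_1p_1\Big]^\top,\\
D(\A)&=\{P\in X:\ p_1\in W^{1,1}(0,l),\ \mu_1p_1\in L^1[0,l],\ p_1(0)=\lambda_1p_0\}.
\end{align*}

Fix $T>0$, times $0\le t_1<\dots<t_N\le T$, weights $\beta_i\ge0$, and an initial state $P_0\ge0$ with $m(P_0)=1$. Let $\B$ be the set of measurable functions $b:[0,l]\to[0,1]$, with the $L^1$ metric. A control is a vector $U=[b_1,\dots,b_N]^\top\in\B^N$. At time $t_i$ it returns to service the fraction $b_i(x)$ of the failed devices with elapsed repair time $x$. With
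\[
R(h)P=\Big[\int_0^lhp_1\,dx,\ -hp_1\Big]^\top,\qquad h\in L^\infty[0,l],
\]
the controlled system is
\begin{equation}\label{state}
\dot P(t)=\A P(t)+\sum_{i=1}^N\delta(t-t_i)R(b_i)P(t_i),\qquad P(0)=P_0,
\end{equation}
where $P$ is left continuous. The cost is
\begin{equation}\label{cost}
J(U)=\frac12\int_{[0,T]}\hat p_1(t)^2\,d\nu(t)+\frac12\sum_{i=1}^N\beta_i\int_0^lb_i^2\,dx.
\end{equation}
Here $\nu$ is Lebesgue measure plus a unit mass at $T$, so the first term contains both the running cost and the terminal cost of \cite{HLXZ}.

A linear operator $L$ on $X$ is \emph{Markov} if it is positive and preserves $m$. It is then a contraction, since $\|LZ\|\le m(L|Z|)=\|Z\|$. For $b\in\B$ the operator $M(b)=I+R(b)$ is Markov, because
\[
M(b)P=\Big[p_0+\int_0^lbp_1\,dx,\ (1-b)p_1\Big]^\top.
\]
The corresponding fact for the uncontrolled system is known \cite{Hu,XYZ} and is quoted as background in \cite{HLXZ}. We include a proof for completeness.

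\begin{lemma}\label{gen}
$\A$ generates a $C_0$-semigroup $\Sg(t)$ of Markov operators.
\end{lemma}

\begin{proof}
Let $r>0$, $F=[f_0,f_1]^\top\in X$ and $G(x)=\exp(-rx-\int_0^x\mu_1)$. The second component of $(r-\A)P=F$, with the boundary condition, means that
\[
p_1=\lambda_1p_0G+k,\qquad k(x)=G(x)\int_0^x\frac{f_1(\xi)}{G(\xi)}\,d\xi.
\]
By \eqref{mu}, $\int_\xi^l(r+\mu_1)G\,dx=G(\xi)$. Fubini's theorem then gives $(r+\mu_1)p_1\in L^1$, hence $P\in D(\A)$, and
\[
\int_0^l(r+\mu_1)p_1\,dx=\lambda_1p_0+\int_0^lf_1\,dx.
\]
The first component reads
\[
\Big(r+\lambda_1-\lambda_1\int_0^l\mu_1G\,dx\Big)p_0=f_0+\int_0^l\mu_1k\,dx.
\]
As $\int_0^l\mu_1G\,dx\le1$, there is a unique solution $P$, and $P\ge0$ if $F\ge0$. Adding the last two displays gives $r\,m(P)=m(F)$. Thus $r(r-\A)^{-1}$ is Markov, and so a contraction, for every $r>0$. The domain is dense, since it contains every $[p_0,\varphi]^\top$ with $\varphi\in C_c^\infty[0,l)$ and $\varphi(0)=\lambda_1p_0$. By the Hille--Yosida theorem and the exponential formula \cite[Chapter 1]{Pazy}, $\A$ generates the semigroup $\Sg(t)Z=\lim_n(I-t\A/n)^{-n}Z$, which is therefore Markov.
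\end{proof}

Equation \eqref{state} says that $P$ follows $\Sg$ between impulses and that $P(t_i^+)=M(b_i)P(t_i)$. For $0\le s<t\le T$, let $t_j<\dots<t_k$ be the impulse times in the open interval $(s,t)$, and put
\[
\Phi_U(t,s)=\Sg(t-t_k)M(b_k)\cdots\Sg(t_{j+1}-t_j)M(b_j)\Sg(t_j-s).
\]
If there are none, put $\Phi_U(t,s)=\Sg(t-s)$. These operators are Markov. The mild solution of \eqref{state} is
\begin{equation}\label{mild}
P_U(t)=\Sg(t)P_0\quad(t\le t_1),\qquad
P_U(t)=\Phi_U(t,t_i)M(b_i)P_U(t_i)\quad(t>t_i).
\end{equation}
It is nonnegative and has mass $1$, so $0\le\hat p_1\le1$.

\begin{lemma}\label{one}
Let $V\in\B^N$ be obtained from $U\in\B^N$ by replacing $b_i$ with $b_i+h$. Then $P_V=P_U$ on $[0,t_i]$, and
\begin{equation}\label{key}
P_V(t)-P_U(t)=\Phi_U(t,t_i)R(h)P_U(t_i),\qquad t>t_i.
\end{equation}
\end{lemma}

\begin{proof}
Neither the state on $[0,t_i]$ nor $\Phi_U(t,t_i)$ involves $b_i$. So the only factor of \eqref{mild} that changes is $M(b_i)$, and it changes by $R(h)$.
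\end{proof}

\section{Existence of an Optimal Solution}

The existence theorem of \cite{HLXZ} is phrased in terms of weak solutions. We give the definition in integrated form, with $\A$ moved onto the test vector as in the proof there.

\begin{definition}\label{weak}
Let $P:[0,T]\to X$ be left continuous, have right limits, and be continuous away from the $t_i$. It is a \emph{weak solution} of \eqref{state} if, for all $t\in[0,T]$ and all $Q$ in the domain of the adjoint $\A^*$,
\[
(P(t),Q)=(P_0,Q)+\int_0^t(P(s),\A^*Q)\,ds+\sum_{t_i<t}(R(b_i)P(t_i),Q).
\]
\end{definition}

Since $D(\A^*)$ separates the points of $X$, this identity fixes $P(0)$ and the jumps. Between impulses we use Ball's theorem \cite{Ball}, valid for any $C_0$-semigroup: $u(t)=\Sg(t)Z$ is the unique continuous function with $(u(t),Q)=(Z,Q)+\int_0^t(u(s),\A^*Q)\,ds$ for all $Q\in D(\A^*)$. Hence $P_U$ is the unique weak solution.

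\begin{theorem}\label{exist}
Let $U_{ad}\subset\B^N$ be nonempty and compact in $L^1$. This holds in particular if $U_{ad}$ is nonempty, equicontinuous and closed under uniform convergence. Then some $U^*\in U_{ad}$, with its weak solution $P^*=P_{U^*}$, minimizes \eqref{cost} over $U_{ad}$.
\end{theorem}

\begin{proof}
Let $U,V\in\B^N$ have components $b_i,v_i$, and write $P_U=[p_0,p_1]^\top$. Turn $U$ into $V$ one component at a time, in the order $N,N-1,\dots,1$. When $b_i$ is replaced, the earlier components are still those of $U$, so the state at $t_i$ is $P_U(t_i)$. Since every $\Phi$ is a contraction, Lemma \ref{one} gives
\[
\sup_{0\le t\le T}\|P_V(t)-P_U(t)\|\le2\sum_{i=1}^N\int_0^l|v_i(x)-b_i(x)|\,p_1(x,t_i)\,dx.
\]
As $V\to U$ in $L^1$, the integrands tend to $0$ in measure and are dominated by $p_1(\cdot,t_i)$, so the right side tends to $0$. Also $|v_i^2-b_i^2|\le2|v_i-b_i|$. Thus $J$ is continuous on $\B^N$, and it attains its minimum on the compact set $U_{ad}$. Finally, a closed equicontinuous subset of $\B^N$ is compact in the uniform norm by Ascoli's theorem, and hence in $L^1$.
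\end{proof}

Closedness, which is tacit in \cite{HLXZ}, cannot be omitted. If $N=1$, $t_1=T$ and $\beta_1>0$, then $J$ has no minimum over the constants in $(0,1]$.

\section{Optimality Conditions}

Fix a control $U$ with state $[p_0,p_1]^\top$. One adjoint state $Q=[q_0,q_1]^\top$ serves for all the impulses. Away from the impulse times it satisfies
\begin{equation}\label{adj}
-\frac{dq_0}{dt}=-\lambda_1\big(q_0-q_1(0,t)\big),\qquad
-\frac{\partial q_1}{\partial t}-\frac{\partial q_1}{\partial x}=\mu_1(q_0-q_1)+\hat p_1(t).
\end{equation}
Its terminal and jump conditions are
\begin{equation}\label{jump}
Q(T^-)=\hat p_1(T)E,\qquad Q(t_j^-)=M(b_j)^*Q(t_j)\quad(0<t_j<T).
\end{equation}
In components, $q_0$ does not jump and $q_1(\cdot,t_j^-)=(1-b_j)q_1(\cdot,t_j)+b_jq_0(t_j)$. We set $Q(T)=0$. This convention matters only if $t_N=T$, in which case the last impulse does not affect the state on $[0,T]$.

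We understand \eqref{adj} weakly. For consecutive points $a<c$ of the set $\{0,t_1,\dots,t_N,T\}$, the function $Q$ is to be bounded and weak$^*$ continuous on $[a,c)$, have a weak$^*$ limit $Q(c^-)$, and satisfy
\begin{equation}\label{adjweak}
-\frac{d}{dt}(Z,Q(t))=(\A Z,Q(t))+\hat p_1(t)(Z,E),\qquad Z\in D(\A),\ a<t<c.
\end{equation}
This is \eqref{adj} paired with $Z=[z_0,z_1]^\top$ and integrated by parts in $x$. No term arises at $x=l$, because $\mu_1z_1\in L^1$ and \eqref{mu} force $z_1(l)=0$. So the condition $q_1(l,t)=0$ imposed in \cite{HLXZ} is not needed.

\begin{lemma}\label{dual}
Problem \eqref{adj}--\eqref{jump} has a unique weak solution, given by
\begin{equation}\label{Q}
(Z,Q(s))=\int_{(s,T]}\hat p_1(t)\,(\Phi_U(t,s)Z,E)\,d\nu(t),\qquad Z\in X.
\end{equation}
\end{lemma}

\begin{proof}
On $[a,c)$, equation \eqref{adjweak} is equivalent to
\begin{equation}\label{duh}
(Z,Q(s))=(\Sg(c-s)Z,Q(c^-))+\int_s^c\hat p_1(t)(\Sg(t-s)Z,E)\,dt,\qquad Z\in X.
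\end{equation}
Indeed, for $Z\in D(\A)$, differentiating \eqref{duh} in $s$ gives \eqref{adjweak}. Conversely, for such $Z$, \eqref{adjweak} and the product rule give
\[
\frac{d}{dt}(\Sg(t-s)Z,Q(t))=-\hat p_1(t)(\Sg(t-s)Z,E).
\]
The product rule applies because $Q$ is bounded and weak$^*$ continuous. Integration and the density of $D(\A)$ give \eqref{duh}. Now \eqref{jump} and \eqref{duh} define $Q$ uniquely, one interval at a time backward from $T$. Successive substitution gives \eqref{Q}, because $\Phi_U(t,s)=\Phi_U(t,c)M(b_j)\Sg(c-s)$ when $a\le s<c=t_j<t$.
\end{proof}

\begin{theorem}\label{opt}
Let $U^*=[b_1^*,\dots,b_N^*]^\top$ minimize $J$ over a convex set $U_{ad}\subset\B^N$. Let $P$ and $Q$ be its state and adjoint state, and for $i=1,\dots,N$ put
\[
g_i(x)=p_1(x,t_i)\big(q_1(x,t_i)-q_0(t_i)\big).
\]
Let $K_i$ be the $L^1$-closure of the set of those $v$ that can replace $b_i^*$ in $U^*$ without leaving $U_{ad}$. Then
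\begin{equation}\label{VI}
\int_0^l(\beta_ib_i^*-g_i)(v-b_i^*)\,dx\ge0\qquad\text{for all }v\in K_i.
\end{equation}
If $\beta_i>0$, the formula
\begin{equation}\label{proj}
b_i^*=\max\big\{0,\min\{\beta_i^{-1}p_1(x,t_i)(q_1(x,t_i)-q_0(t_i)),1\}\big\}\quad\text{a.e.}
\end{equation}
holds if and only if its right side belongs to $K_i$. In particular, it holds when $U_{ad}$ consists of all controls in $\B^N$, or of all continuous ones.
\end{theorem}

\begin{proof}
Let $v$ be an admissible replacement for $b_i^*$, and put $h=v-b_i^*$. For $0<\varepsilon\le1$, replacing $b_i^*$ with $b_i^*+\varepsilon h$ gives a control $U^\varepsilon\in U_{ad}$. By Lemma \ref{one}, its failure probability is exactly $\hat p_1+\varepsilon z$, where
\[
z(t)=(\Phi_{U^*}(t,t_i)R(h)P(t_i),E)\quad(t>t_i),\qquad z(t)=0\quad(t\le t_i).
\]
By \eqref{Q},
\begin{equation}\label{pair}
\int\hat p_1z\,d\nu=(R(h)P(t_i),Q(t_i))=-\int_0^lg_ih\,dx.
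\end{equation}
Expanding the squares in \eqref{cost}, we obtain
\[
0\le J(U^\varepsilon)-J(U^*)=\varepsilon\int_0^l(\beta_ib_i^*-g_i)h\,dx
+\frac{\varepsilon^2}{2}\Big(\int z^2\,d\nu+\beta_i\int_0^lh^2\,dx\Big).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives \eqref{VI} for this $v$. Since $g_i\in L^1$, dominated convergence extends it to $K_i$.

Now let $\beta_i>0$, and let $\bar b$ be the right side of \eqref{proj}. As $\bar b(x)$ is the point of $[0,1]$ nearest to $g_i(x)/\beta_i$, we have $(\beta_i\bar b-g_i)(\bar b-b_i^*)\le0$. Equivalently,
\[
(\beta_ib_i^*-g_i)(\bar b-b_i^*)\le-\beta_i(\bar b-b_i^*)^2.
\]
If $\bar b\in K_i$, then \eqref{VI} with $v=\bar b$ forces $b_i^*=\bar b$. The converse holds because $b_i^*\in K_i$. In the two cases named last, $K_i=\B$, since the continuous functions in $\B$ are dense in $\B$.
\end{proof}

The proofs are now complete. The rest of this section explains why Theorem \ref{opt} differs from \cite[Theorem 4.1]{HLXZ}. That theorem asserts \eqref{proj} on the equicontinuous admissible set, and it computes $b_i^*$ from a right continuous adjoint state with no jump after $t_i$. For $i=N$ and $t_N<T$, those adjoint equations agree with ours on $(t_N,T)$, and the two formulas coincide.

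Both examples below use $l=3$, $T=1$, $\lambda_1=1$, $t_1=0$ and $\beta_1=2$. We take $\mu_1=0$ on $[0,2]$, $\mu_1=1/(3-x)$ on $(2,3)$, and $P_0=[0,\chi]^\top$, where $\chi$ is the indicator of $[0,1]$. If $t\le1$ and $z_1$ is supported in $[0,2-t]$, then
\[
\Sg(t)Z=[e^{-t}z_0,\ z_1(\cdot-t)]^\top,\qquad\text{where } z_1(\xi):=e^{\xi}z_0\text{ for }\xi<0.
\]
Indeed, this is a classical solution when $Z\in D(\A)$, and the general case follows by density. Hence $\dot p_0=-p_0$ between impulses, and $0<\hat p_1\le1$ on $(0,1]$ for every control. Since $R(h)P_0$ has mass $0$, we also have
\begin{equation}\label{ex}
(\Sg(t)R(h)P_0,E)=-e^{-t}\int_0^1h\,dx,\qquad 0\le t\le1.
\end{equation}
For a given control, put $\gamma=\frac12\int_{(0,1]}e^{-t}\hat p_1(t)\,d\nu(t)$, so that $0<\gamma\le1$.

\begin{example}[The admissible set matters]
Let $N=1$. By \eqref{Q} and \eqref{ex}, $g_1=2\gamma\chi$ for any control. The right side of \eqref{proj} is then $\gamma\chi$, which has a jump at $x=1$. So no continuous control satisfies \eqref{proj}. On a nonempty closed equicontinuous set, a minimizer therefore exists but violates the formula. On the set of all continuous controls, Theorem \ref{opt} shows that no minimizer exists. For these data, existence and the projection formula cannot both hold on any set of continuous controls.
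\end{example}

\begin{example}[The later jumps matter]
Let $N=2$, $t_2=\frac12$, $\beta_2=0$ and $U_{ad}=\B^2$. For $t>t_2$ we have $\hat p_1(t)=1-e^{t_2-t}p_0(t_2^+)$, so $b_2\equiv1$ is optimal whatever $b_1$ is. With this choice, $J$ is the sum of $\int_0^lb_1^2\,dx$ and a continuous function of $\theta=\int_0^1b_1\,dx\in[0,1]$. The first term is at least $\theta^2$, with equality for $b_1=\theta\chi$. Hence some control $[\theta\chi,1]^\top$ is optimal.

Since $M(1)Z=[m(Z),0]^\top$, this control has $\Phi_U(t,0)R(h)P_0=0$ for $t>\frac12$. Theorem \ref{opt}, with \eqref{pair} and \eqref{ex}, gives
\[
\theta=\frac12\int_0^{1/2}e^{-t}\hat p_1(t)\,dt<\gamma.
\]
The adjoint state with no jump at $t_2$ is given by \eqref{Q} with $\Sg(t-s)$ in place of $\Phi_U(t,s)$. Inserted in \eqref{proj}, it gives the wrong value $\theta=\gamma$.
\end{example}

\section{Conclusion}

Changing one impulse changes one factor in a product of Markov operators. Taking norms in the resulting identity proves existence on nonempty $L^1$-compact admissible sets, including the closed equicontinuous ones. Pairing it with the failure probability proves the corrected first-order conditions on convex admissible sets. We make no general claim of existence on all of $\B^N$, which is not compact.

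\end{document}
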